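# The Price of Age Classes in the Optimal Control of Nonlocal Epidemic Models with Age and Space Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost when the vaccination rate in a nonlocal epidemic model with age and space structure must be constant on each of $N$ age classes. We consider models with prescribed births, finitely many vaccination centers and uniformly bounded solutions. The coefficients are piecewise smooth in age, and the infection kernel is piecewise smooth or of finite rank. For these models, $N$ classes of equal width raise the optimal cost by at most $O(N^{-2/3})$. We assume no convexity, no second-order condition and no existence of an optimal control. The exponent is sharp. In a model with a three-dose vaccine, every choice of $N$ classes loses at least $cN^{-2/3}$, and every policy attaining this order divides the birth cohorts into about $N^{1/3}$ alternating stripes of high and low coverage.

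***Key words—*** epidemic models, optimal control, age classes, error estimates, microstructure

***MSC—*** 35Q92, 92D30, 49M25, 49M41

## 1 Introduction

Vaccination programs are organized by age class. A health authority divides the eligible ages into a few intervals and decides, at each moment, how intensively each interval is vaccinated. Azmi and Schlosser [2] built this feature into a general control problem for epidemics with age and space structure. Their vaccination rates have the form
$$
u(t,a,x)=\sum_{i=1}^M\sum_{j=1}^N u_{ij}(t)\,\mathbf 1_{\Omega_i}(x)\,\mathbf 1_{[a_{j-1},a_j]}(a),
$$
where the sets $\Omega_i$ are vaccination centers. The classes are fixed throughout [2]. This leaves a basic design question: *how much is lost by using only $N$ of them?* We call this loss the price of the age classes.

If the problem without classes had a smooth minimizer, one would expect a price of order $N^{-2}$. However, the state equation does not smooth across birth dates, so a good policy may treat neighboring birth cohorts very differently. People move through the classes as they age. Fixed classes can therefore imitate such a policy only by switching rapidly in time, and this blurs the boundaries between cohorts.

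We determine the worst-case order of the price for models with prescribed births, uniformly bounded solutions, coefficients that are piecewise smooth in age, and a piecewise smooth or finite-rank kernel (Assumption 2.1).

- With $N$ classes of equal width, the price is $O(N^{-2/3})$ (Theorem 3.4).
- For one such model, with a three-dose vaccine and an open set of initial age profiles, the price is at least $cN^{-2/3}$ wherever the class boundaries are placed. Policies attaining this order form about $N^{1/3}$ stripes in the birth date (Theorem 4.1).

The exponent comes from a balance of two errors. Organizing vaccination in about $m$ groups of birth dates costs $O(m^{-2})$, and imitating these groups by $N$ age classes costs $O(m/N)$.

### 1.1 The State Model

Let $\Omega$ be a smooth bounded domain of any dimension, $A$ the maximal age and $T$ the time horizon. We use the model class of [2] with a prescribed number of births, as in [2, Sec. 2.1]:
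$$
\begin{gathered}
\delta y+L(a,x)y+\Lambda(a,x,y)y+K(u)y=\sigma(a)\Delta y,\\
y(t=0)=y_0,\qquad y(a=0)=B,\qquad \partial_\nu y=0\ \text{ on }\partial\Omega .
\end{gathered}\tag{1}
$$
Here $y$ is a vector of $n$ compartments and $\delta=\partial_t+\partial_a$. The matrix $\Lambda(a,x,y)$ is a linear integral operator in age and space applied to $y(t)$. For disjoint sets $\Omega_1,\dots,\Omega_M\subset\Omega$ of positive measure and a constant matrix $K$, the control term is
$$K(u)=\sum_i u_i(t,a)\mathbf 1_{\Omega_i}(x)K.$$

Fix a range $(\underline a,\overline a)\subset(0,A)$ of eligible ages. Let $\mathcal U$ be the set of Borel functions $u:(0,T)\times(0,A)\to[0,\bar u]^M$ that vanish at all other ages. For a weight vector $g$ and $\alpha\ge0$, the cost is
$$
J(u)=\int_0^T\!\!\int_0^{A}\Big(\frac12\|g\cdot y(t,a)\|_{L^2(\Omega)}^2+\frac\alpha2|u(t,a)|^2\Big)\,da\,dt,\qquad |u|^2:=\sum_i|\Omega_i|u_i^2 .
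$$
The control is measured in $L^2$, as in [2, eq. (1)], so that costs for different classes are comparable.

For a partition $\pi$ given by $\underline a=a_0<\dots<a_N=\overline a$, let $\mathcal U_\pi\subset\mathcal U$ consist of the controls that are independent of $a$ on each class. The *price* of $\pi$ is
$$
\mathcal P(\pi):=\inf_{\mathcal U_\pi}J-\inf_{\mathcal U}J .
$$
We write $\pi_N$ for the partition into $N$ classes of equal width.

### 1.2 Related Works

The control theory of age-structured populations is presented in [1]. For a fixed partition, [2] proves the existence of an optimal control under additional time regularity and derives first-order conditions. The recent work [11] treats related bilinear problems. It stresses the lack of smoothing in the birth date and obtains existence from a conditional compactness result. We are not aware of an earlier estimate of $\mathcal P(\pi)$.

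Error estimates for neighboring problems use structure that is absent here. Those of [10] for heterogeneous systems rest on metric regularity of the optimality system. Those of [8] for piecewise constant mean field controls rest on convexity. The rates in [5] for regularized chattering controls rest on controllability and on assumptions about the switching times.

The closest precedent for our method is the theory of nonconvex aggregative optimization. For $m$ agents, [3] obtains a relaxation gap $O(1/m)$ by randomization. If the aggregate has dimension $q$, it obtains $O(q/m^2)$ by the Shapley–Folkman lemma. Our aggregate is infinite-dimensional, and a gap $1/m$ would lead only to $N^{-1/2}$. We reach $m^{-2}$ by combining the Richter–Tchakaloff theorem [9, Thm. 1.24] with semiconcavity in the birth date. The technique of proving semiconcavity by rescaling time is classical [4].

The balance producing the exponent $2/3$, and the interpolation argument in our lower bound, are familiar from the theory of microstructure of Müller [7] and of Kohn and Müller [6]. Here the age classes play the role of the surface energy.

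### 1.3 Organization of the Paper

Section 2 decomposes the problem into cohort problems and establishes three estimates for them. Section 3 proves the upper bound. Section 4 constructs the model that attains it. We close with the limitations of the results.

### 1.4 Notation

We set $H=L^2(\Omega)^n$, $V=H^1(\Omega)^n$ and $\mathcal M=L^\infty(\Omega)^{n\times n}$, and we let $E$ be the space of square-summable sequences. We abbreviate Bochner spaces over an age interval as $L^2V$, $L^\infty H$, and so on. In Sections 2 and 3, the constants $C$ and those implied by $\lesssim$ and $O(\cdot)$ depend only on the data of the problem.

The cohort born at $\tau\in\mathcal T:=(-A,T)$ is observed at the ages
$$I_\tau=(a_-,a_+):=\big(\max\{0,-\tau\},\min\{A,T-\tau\}\big).$$
It starts from $\xi(\tau):=y_0(-\tau)$ if $\tau<0$, and from $\xi(\tau):=B(\tau)$ otherwise. Its set of *schedules* $\mathcal V_\tau$ consists of the Borel functions $v:(0,A)\to[0,\bar u]^M$ that vanish outside $I_\tau\cap(\underline a,\overline a)$.

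A control $u$ is identified with its schedules $u_\tau(a)=u(\tau+a,a)$, and $u_\tau:=0$ for $\tau\notin\mathcal T$. Cumulative doses are compared by means of
$$
[v]:=\sup_{a}\Big|\int_0^a v(b)\,db\Big| .
$$

## 2 The Problem along Cohorts

In this section we show that, up to a quadratic remainder, the cost is an integral of independent cohort costs. We then study how these depend on the schedule and on the birth date. As in [2], solutions of (1) are understood as weak solutions along almost every characteristic.

**Assumption 2.1.** There are finitely many ages $b_q$, including $0,\underline a,\overline a,A$, which divide $(0,A)$ into *stages*. We call a function piecewise $C^3$ if it has a $C^3$ extension to the closure of each stage.

1. The functions $\sigma$, $L$ and $y_0$ are piecewise $C^3$, with values in the uniformly positive diagonal matrices, $\mathcal M$ and $V$, respectively. The function $B:[0,T]\to V$ is piecewise $C^3$ for some finite partition of $[0,T]$.
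2. We have
$$\Lambda(a,\cdot,y)=\sum_{r\ge1}r^{-4}k_r(a)\int_0^A(c_r(b),y(b))_H\,db ,$$
where $k_r$ and $c_r$ are piecewise $C^3$ with values in $\mathcal M$ and $H$, with norms bounded uniformly in $r$.
3. For each $u\in\mathcal U$, (1) has a solution $y_u$ on $[0,T]$. These solutions are uniformly bounded in $L^\infty((0,T),L^2((0,A),H))$.

**Remark 2.2.** Item 2 covers finite-rank kernels, such as contact matrices. By Fourier expansion, it also covers every kernel that is $C^\infty$ on each product of two closed stages with $\overline\Omega\times\overline\Omega$.

Item 3 holds for small $T$ by the contraction argument of [2, Thm. 2.15]. It holds for all $T$ if solutions stay nonnegative, the total population stays bounded and the kernel is bounded, because $\Lambda$ is then bounded.

A renewal law for the births is covered when the resulting $B$ is independent of $u$ and satisfies item 1. Independence holds in the SVIR model of [2] if the disease causes no deaths and all compartments diffuse alike.

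Assumption 2.1 is in force throughout Sections 2 and 3. We use two standard estimates, and their backward versions, for $z'-\sigma\Delta z+Rz=f$ on $I_\tau$ with Neumann conditions and bounded $R(a)\in\mathcal L(H)$:
$$
\|z\|_{L^\infty H}+\|z\|_{L^2V}\lesssim\|z(a_-)\|_H+\|f\|_{L^2V'+L^1H},\tag{2}
$$
$$
\|z\|_{L^\infty V}+\|z'\|_{L^2H}\lesssim\|z(a_-)\|_V+\|f\|_{L^2H}.\tag{3}
$$
They follow by testing with $z$ and $-\Delta z$.

### 2.1 The Cohort Cost

For $z,\tilde z\in H$ and $\phi\in E$, define
$$
\mathcal C(a)z=\big(r^{-2}(c_r(a),z)_H\big)_r,\qquad 
\mathcal N(a)\phi=\sum_r r^{-2}\phi_rk_r(a),\qquad 
\mathcal D(a)(z,\tilde z)=\big(-r^{-2}(k_r(a)z,\tilde z)_H\big)_r .
$$
The *field* $\Phi_u(t)=\int_0^A\mathcal C(a)y_u(t,a)\,da$ is bounded in $E$, uniformly in $u$ and $t$. The infection matrix is $\mathcal N(a)\Phi_u(t)$.

Fix a *reference control* $u\in\mathcal U$ and put $\Phi=\Phi_u$. Let $\Psi\in L^\infty((0,T),E)$, to be chosen below. For $v\in\mathcal V_\tau$ set
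$$\mathcal A(a)=-\sigma(a)\Delta+L(a)+\mathcal N(a)\Phi(\tau+a)+K(v(a)),$$
and let $y,p$ solve on $I_\tau$
$$
\begin{aligned}
y'+\mathcal Ay&=0, & y(a_-)&=\xi(\tau),\\
-p'+\mathcal A^*p&=gg^{\mathsf T}y+\mathcal C(a)^*\Psi(\tau+a), & p(a_+)&=0 .
\end{aligned}\tag{4}
$$
The *cohort cost* is
$$
\ell(\tau,v)=\int_{I_\tau}\Big(\frac12\|g\cdot y\|^2+\frac\alpha2|v|^2+\big(\Psi(\tau+a),\mathcal C(a)y\big)_E\Big)da .
$$
The *output* $X(\tau,v)\in\mathcal X:=L^2((0,T),E\times E)$ is
$$
X(\tau,v)(t)=\big(\mathcal C(a)y(a),\ \mathcal D(a)(y(a),p(a))\big)\quad\text{for }a=t-\tau\in I_\tau,
$$
and it is zero at other times. We choose $\Psi$ so that
$$
(\Phi,\Psi)=\int_{\mathcal T}X(\tau,u_\tau)\,d\tau .\tag{5}
$$
The first component of (5) holds by definition. The second is an affine backward Volterra equation: by (2), changing $\Psi$ to $\tilde\Psi$ changes its right-hand side at time $t$ by at most $C\int_t^T|\Psi-\tilde\Psi|$. It therefore has a unique solution, bounded uniformly in $u$.

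By (3), $y$ and $p$ are bounded in $L^\infty V\cap H^1H$, uniformly in $u,\tau,v$. Hence the $r$-th entry $X_r$ of either component of $X$ has the form
$$
X_r(\tau,v)(t)=r^{-2}\Big(\beta(t)+\sum_q j_q\mathbf 1_{\{t>\tau+b_q\}}\Big),\qquad \|\beta\|_{H^1(0,T)}+\sum_q|j_q|\lesssim1 ,\tag{6}
$$
with $\beta$ and $j_q$ depending on $r,\tau,v$. Integration over $\tau$ turns the step functions into Lipschitz functions. Thus (5) gives
$$
\|\Phi\|_{H^1((0,T),E)}+\|\Psi\|_{H^1((0,T),E)}\lesssim1 .\tag{7}
$$

**Lemma 2.3.** For every $w\in\mathcal U$,
$$
J(w)-J(u)\le\int_{\mathcal T}\big(\ell(\tau,w_\tau)-\ell(\tau,u_\tau)\big)d\tau+C\Big\|\int_{\mathcal T}\big(X(\tau,w_\tau)-X(\tau,u_\tau)\big)d\tau\Big\|_{\mathcal X}^2 .
$$

*Proof:* Let $(S^1,S^2)$ be the integral inside the norm, and put $\phi=\Phi_w-\Phi$. Let $y,p$ belong to $(\tau,w_\tau)$, and set $\tilde y(a)=y_w(\tau+a,a)$. The difference $z=\tilde y-y$ solves
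$$z'+\mathcal Az=-(\mathcal N\phi)\tilde y,\qquad z(a_-)=0.$$
By (2), $\tilde y$ is bounded in $H$ and $\|z(a)\|_H\lesssim\int_0^{\tau+a}|\phi|$. Consequently $|\phi(t)|\le|S^1(t)|+C\int_0^t|\phi|$, and Gronwall's lemma gives $\|\phi\|_{L^2}\lesssim\|S^1\|_{L^2}$. For $w=u$, this also proves uniqueness for (1).

By the adjoint equation, replacing $y$ with $\tilde y$ changes $\ell(\tau,w_\tau)$ by
$$
-\int_{I_\tau}\big((\mathcal N\phi)\tilde y,p\big)_H\,da+\frac12\int_{I_\tau}\|g\cdot z\|^2da=\big(X^2(\tau,w_\tau),\phi\big)_{L^2}+O(\|\phi\|_{L^2}^2),
$$
where $X^2$ is the second component of $X$. Integrating over $\tau$ and using (5), we obtain
$$
J(w)+(\Psi,\Phi+\phi)_{L^2}=\int_{\mathcal T}\ell(\tau,w_\tau)\,d\tau+(\Psi+S^2,\phi)_{L^2}+O(\|\phi\|^2_{L^2}).
$$
Subtracting $J(u)+(\Psi,\Phi)_{L^2}=\int\ell(\tau,u_\tau)\,d\tau$ proves the claim. $\square$

### 2.2 Dependence on the Schedule

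**Lemma 2.4.** For $v,\tilde v\in\mathcal V_\tau$,
$$
\Big|\ell(\tau,\tilde v)-\ell(\tau,v)-\frac\alpha2\int\big(|\tilde v|^2-|v|^2\big)da\Big|+\|X(\tau,\tilde v)-X(\tau,v)\|_{\mathcal X}^2\lesssim[\tilde v-v].
$$

*Proof:* If $z_1,z_2$ are bounded in $H^1H\cap L^\infty H$, integration by parts gives, on every subinterval of $I_\tau$,
$$
\Big|\int\big(K(\tilde v-v)z_1,z_2\big)_H\,da\Big|\lesssim[\tilde v-v].\tag{8}
$$
The difference $z=\tilde y-y$ of the states solves $z'+\mathcal Az=-K(\tilde v-v)\tilde y$. Testing with $z$ and using (8) and Gronwall's lemma yields $\|z\|^2_{L^\infty H}\lesssim[\tilde v-v]$. The same argument applies backward to $\tilde p-p$, whose equation contains the additional source $gg^{\mathsf T}z$. This proves the bound on $X$.

Testing with $p$ shows that the expression inside the absolute value equals
$$-\int(K(\tilde v-v)\tilde y,p)_H\,da+\frac12\int\|g\cdot z\|^2da.$$
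Both terms are $O([\tilde v-v])$. $\square$

### 2.3 Dependence on the Birth Date

Let $\mathcal Z\subset[-A,T]$ be the finite set formed by the points $-b_q$, the points $T-b_q$ and the break points of $B$. Write $\rho(\tau)=\operatorname{dist}(\tau,\mathcal Z)$.

Fix $\tau\in\mathcal T\setminus\mathcal Z$. Let $\zeta$ be the continuous function on $\overline{I_\tau}$ that is affine on each stage and satisfies:

- $\zeta=0$ at every $b_q\in\overline{I_\tau}$;
- $\zeta=-1$ at an endpoint of $I_\tau$ that equals $-\tau$ or $T-\tau$.

There are at most two intervals on which $\zeta'\ne0$, and each has length at least $\rho=\rho(\tau)$. Hence
$$
-1\le\zeta\le0,\qquad|\zeta'|\le1/\rho,\qquad\|\zeta'\|_{L^1}\le2,\qquad\|\zeta'\|_{L^2}^2\le2/\rho .\tag{9}
$$
For $|h|\le\rho/2$, the map $\chi_h(a)=a+h\zeta(a)$ sends $I_\tau$ onto $I_{\tau+h}$ stage by stage, and $\frac12\le\chi_h'\le\frac32$. Thus
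$$v^h:=v\circ\chi_h^{-1},$$
extended by zero, defines a map from $\mathcal V_\tau$ onto $\mathcal V_{\tau+h}$. If the whole life of the cohort lies within $(0,T)$, then $v^h=v$.

**Lemma 2.5.** There is a function $\omega\ge0$ on $\mathcal T$ with $\int\rho\,\omega\,d\tau\lesssim1$ such that, for $\tau\notin\mathcal Z$, $v\in\mathcal V_\tau$ and $|h|,|h'|\le\rho(\tau)/2$:

(a) $|\ell(\tau+h,v^h)-\ell(\tau,v)|\lesssim|h|$.

(b) $\ell(\tau+h,v^h)+\ell(\tau-h,v^{-h})-2\ell(\tau,v)\le\int_{-|h|}^{|h|}(|h|-|s|)\,\omega(\tau+s)\,ds$.

(c) $|X(\tau+h,v^h)(t)-X(\tau,v)(t)|\lesssim R(t)+\sum_q\mathbf 1_{\{|t-\tau-b_q|\le|h|\}}$ for some $R$ with $\|R\|_{L^2}\lesssim|h|\rho(\tau)^{-1/2}$.

(d) $[v^h-v^{h'}]\lesssim|h-h'|$.

*Proof: Step 1: Change of variables.* Let $y_h,p_h$ be the solutions of (4) for $(\tau+h,v^h)$, composed with $\chi_h$. Put $t_h(a)=\tau+a+h(1+\zeta(a))$ and
$$
\begin{aligned}
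\mathcal A_h&=\chi_h'\big(-\sigma(\chi_h)\Delta+L(\chi_h)+\mathcal N(\chi_h)\Phi(t_h)+K(v)\big),\\
f_h(z)&=\chi_h'\Big(\tfrac12\|g\cdot z\|^2+\tfrac\alpha2|v|^2+(\Psi(t_h),\mathcal C(\chi_h)z)_E\Big).
\end{aligned}
$$
On $I_\tau$ we then have $y_h'+\mathcal A_hy_h=0$ and $-p_h'+\mathcal A_h^*p_h=\nabla f_h(y_h)$. Moreover, $\ell(\tau+h,v^h)=\int_{I_\tau}f_h(y_h)\,da$.

By (7), $\Phi(t_h)-\Phi(t_0)$ and $\Psi(t_h)-\Psi(t_0)$ are $O(|h|)$ in $L^2(I_\tau,E)$. Together with (9), this gives
$$
\|\mathcal A_h-\mathcal A_0\|_{L^2\mathcal L(V,V')}+\|\nabla f_h(z)-\nabla f_0(z)\|_{L^2H}\lesssim|h|\rho^{-1/2}\tag{10}
$$
for $z$ bounded in $L^\infty H$. Since $y_h,p_h$ are bounded in $L^\infty V$, estimate (2) yields
$$
\|y_h-y\|_{L^\infty H\cap L^2V}+\|p_h-p\|_{L^\infty H\cap L^2V}\lesssim|h|\rho^{-1/2}.\tag{11}
$$

*Step 2: Proof of (a) and (b).* The adjoint equation gives
$$
\int(\nabla f_0(y),y_h-y)_H\,da=\big(p(a_-),\xi(\tau+h)-\xi(\tau)\big)_H-\int\langle(\mathcal A_h-\mathcal A_0)y_h,p\rangle\,da .
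$$
Using (10), (11) and the bound on $p$ in $L^\infty V$, we conclude that
$$
\ell(\tau+h,v^h)-\ell(\tau,v)=W(h)-W(0)+O(h^2/\rho),\tag{12}
$$
where
$$
W(h)=\big(p(a_-),\xi(\tau+h)\big)_H+\int_{I_\tau}\big(f_h(y)-\langle\mathcal A_hy,p\rangle\big)da .
$$

The terms of $W$ that contain neither $\Phi$ nor $\Psi$ have bounded first and second derivatives, because $\|\zeta'\|_{L^1}\le2$. For the other terms, put
$$\Xi=(\Psi,\Phi),\qquad Y(b,a)=\big(\mathcal C(b)y(a),\mathcal D(b)(y(a),p(a))\big),$$
and let $\hat\Xi$ be a primitive of $\Xi$. On the part $(a',a'')$ of $I_\tau$ that lies in one stage, these terms equal
$$
\int_{a'}^{a''}\chi_h'\,\big(\Xi(t_h),Y(\chi_h,a)\big)\,da
=\Big[\big(\hat\Xi(t_h),Y\big)\Big]_{a'}^{a''}-\int_{a'}^{a''}\big(\hat\Xi(t_h),\chi_h'\partial_bY+\partial_aY\big)\,da .
$$
Here $Y$ is $C^3$ in $b$ and $H^1$ in $a$, with uniform bounds. We differentiate twice in $h$, first for smooth $\Xi$ and then by approximation in $H^1$. The resulting terms are of three kinds.

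- Terms without $\Xi'$ are bounded by (7) and (9).
- The integral containing $\Xi'$ is bounded by the Cauchy–Schwarz inequality.
- Boundary terms containing $\Xi'$ carry the factor $(1+\zeta)^2$. They vanish unless the endpoint is some $b_q$, and then $t_h=\tau+h+b_q$.

With $\Xi'$ extended by zero, we obtain
$$
|W'(h)|\lesssim1,\qquad|W''(h)|\lesssim1+\sum_q|\Xi'(\tau+h+b_q)| .
$$
Now (12) proves (a). It also proves (b), with $\omega=C\big(1/\rho+\sum_q|\Xi'(\cdot+b_q)|\big)$.

*Step 3: Proof of (c) and (d).* Since $X$ is bounded, we may assume that $|t-\tau-b_q|>|h|$ for all $q$. Put $a=t-\tau$. Either both outputs vanish at $t$, or $a$ and $a-h$ lie in the same stage. In the second case $|\chi_h^{-1}(a-h)-a|\le|h|$. By (11), the outputs then differ by at most a constant times
$$
R(t):=|h|\rho^{-1/2}+\int_{I_\tau\cap[a-|h|,a+|h|]}\big(\|y'\|_H+\|p'\|_H\big)\,db .
$$
Young's convolution inequality gives (c).

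For (d), write $\int_0^av^h=\int_{\{\chi_h<a\}}v\chi_h'$. We have $\|\chi_h'-\chi_{h'}'\|_{L^1}\le2|h-h'|$, and the sets $\{\chi_h<a\}$ and $\{\chi_{h'}<a\}$ differ by a set of measure at most $4|h-h'|$. $\square$

## 3 An Upper Bound for the Price

We first approximate the infimum by controls that use few groups of birth dates, and then convert these into controls with age classes. For a reference control $u$, define
$$
\ell_*(\tau)=\inf_{v\in\mathcal V_\tau}\ell(\tau,v),\qquad e(\tau)=\ell(\tau,u_\tau)-\ell_*(\tau)\ge0 .
$$
The function $\ell_*$ is uniformly bounded. By Lemma 2.5(a), it is continuous off $\mathcal Z$.

**Lemma 3.1.** If $J(u)\le\inf_{\mathcal U}J+\varepsilon$ with $0<\varepsilon\le1$, then $\int_{\mathcal T}e\,d\tau\lesssim\sqrt\varepsilon$.

*Proof:* Divide $\mathcal T\setminus\mathcal Z$ into countably many sufficiently short intervals. On each, move one almost optimal schedule by means of $v\mapsto v^h$. By Lemma 2.5(a), this produces $w\in\mathcal U$ with $\ell(\tau,w_\tau)\le\ell_*(\tau)+\varepsilon$ almost everywhere.

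Split $\mathcal T$ into $k$ equal intervals, and replace $u_\tau$ by $w_\tau$ on one of them, say $\mathcal J$. Lemma 2.3 gives
$$-\varepsilon\le\int_{\mathcal J}(\varepsilon-e)\,d\tau+Ck^{-2}.$$
Sum over the intervals and take $k=\lceil\varepsilon^{-1/2}\rceil$. $\square$

The next lemma shows that, on average, a nearly optimal schedule stays optimal to second order when it is given to a neighboring cohort.

**Lemma 3.2.** There is a measure $\mu\ge0$ on $\mathcal T\setminus\mathcal Z$ with $\int\rho\,d\mu\lesssim1$ such that, for $|h|\le\rho(\tau)/2$,
$$
\ell\big(\tau+h,(u_\tau)^h\big)-\ell_*(\tau+h)\le2e(\tau)+|h|\,\mu\big([\tau-|h|,\tau+|h|]\big).
$$

*Proof:* We work on a component $(\tau_1,\tau_2)$ of $\mathcal T\setminus\mathcal Z$, with midpoint $\tau_0$. Let $\Theta''=\omega$ and $\Theta(\tau_0)=\Theta'(\tau_0)=0$. Then $|\Theta|\le\int\rho\,\omega\lesssim1$, and the right-hand side of Lemma 2.5(b) is the second difference $\Theta(\tau+h)+\Theta(\tau-h)-2\Theta(\tau)$.

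Taking the infimum over $v$ in that inequality shows that the continuous function $\psi=\Theta-\ell_*$ is locally midpoint convex. Hence it is convex. For $\mu=\psi''$ we have
$$\int\rho\,d\mu=\psi(\tau_1+)+\psi(\tau_2-)-2\psi(\tau_0)\lesssim1.$$
To the left-hand side of the claim, add the same nonnegative expression with $-h$ in place of $h$. By Lemma 2.5(b), the sum is at most
$$2e(\tau)+\psi(\tau+h)+\psi(\tau-h)-2\psi(\tau),$$
which proves the claim. $\square$

We use the Richter–Tchakaloff theorem [9, Thm. 1.24] in the following form. *Given $k$ integrable real functions on a measure space, there is a nonnegative combination of at most $k$ Dirac masses that gives each function the same integral.*

**Theorem 3.3.** Suppose that Assumption 2.1 holds. For every integer $m\ge6$ there is $w\in\mathcal U$ with
$$
J(w)\le\inf_{\mathcal U}J+Cm^{-2},\qquad\int_{\mathbb R}[w_{\tau+s}-w_\tau]\,d\tau\le Cm|s|\quad\text{for all }s\in\mathbb R .
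$$

*Proof:* Take a reference control $u$ with $J(u)\le\inf J+m^{-4}$. By Lemma 3.1, $\int e\lesssim m^{-2}$.

*Step 1: Blocks.* In a component of $\mathcal T\setminus\mathcal Z$ of length $2\gamma$, mark the points at distance $\gamma(i/m)^2$ from either end, for $i=5,\dots,m$. Consecutive marks bound intervals $\mathcal B$, which we call blocks. There are $O(m)$ blocks, and their union $\mathcal T'$ satisfies $|\mathcal T\setminus\mathcal T'|\lesssim m^{-2}$. For $\tau\in\mathcal B$,
$$
|\mathcal B|\le\rho(\tau)/2,\qquad|\mathcal B|\asymp\rho(\tau)^{1/2}/m .\tag{13}
$$
In particular, the closed $|\mathcal B|$-neighborhoods $\mathcal B^*$ of the blocks have bounded overlap, and $|\mathcal B|^2\lesssim\rho/m^2$ on $\mathcal B^*$.

*Step 2: Selection of schedules.* For $r\le m$, divide $(0,T)$ into $m_r=\lceil mr^{-5/4}\rceil$ equal cells. Consider the following functions of $\tau\in\mathcal T'$:

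- the indicators of the blocks;
- the function $e$;
- for each $r\le m$, the integrals of the two entries $X_r(\tau,u_\tau)$ over each of the $m_r$ cells.

There are $O(m)$ of these functions. The Richter–Tchakaloff theorem provides a measure $\lambda=\sum_k\lambda_k\delta_{\tau_k}$ on $\mathcal T'$, with $O(m)$ atoms, that integrates them as Lebesgue measure does. Since $\lambda(\mathcal B)=|\mathcal B|$, every interval $\mathcal J$ satisfies
$$
\lambda(\mathcal J)\le|\mathcal J|+C/m .\tag{14}
$$
Divide each block into intervals $\mathcal J_k$ of length $\lambda_k$, one for each atom that it contains. Define
$$
w_\tau=(u_{\tau_k})^{\tau-\tau_k}\quad\text{for }\tau\in\mathcal J_k,\qquad w_\tau=0\quad\text{for }\tau\notin\mathcal T'.
$$
This is admissible by (13).

By Lemma 2.5(d), the bounded map $\tau\mapsto w_\tau$ is uniformly Lipschitz for $[\,\cdot\,]$ on each $\mathcal J_k$. Its total variation is therefore $O(m)$, which gives the second assertion.

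*Step 3: The linear term of Lemma 2.3.* We have $\ell(\tau,u_\tau)\ge\ell_*(\tau)$ and $\sum_k\lambda_ke(\tau_k)=\int_{\mathcal T'}e$. Hence Lemma 3.2 and Step 1 yield
$$
\int_{\mathcal T}\big(\ell(\tau,w_\tau)-\ell(\tau,u_\tau)\big)d\tau\le Cm^{-2}+2\int_{\mathcal T'}e\,d\tau+\sum_{\mathcal B}|\mathcal B|^2\mu(\mathcal B^*)\lesssim m^{-2}.
$$

*Step 4: The quadratic term.* The cohorts outside $\mathcal T'$ contribute $O(m^{-2})$ to the integral of the outputs. The remaining part is $S+\tilde S$, where
$$
S=\int_{\mathcal T'}X(\tau,u_\tau)\,(d\lambda-d\tau),\qquad
\tilde S=\sum_k\int_{\mathcal J_k}\big(X(\tau,w_\tau)-X(\tau_k,u_{\tau_k})\big)d\tau .
$$
Lemma 2.5(c), together with (13) and (14), gives $\|\tilde S\|_{\mathcal X}\lesssim1/m$.

For $r\le m$, let $\Pi_r$ denote averaging over the $m_r$ cells. By construction $\Pi_rS_r=0$, so we may apply $1-\Pi_r$ to (6) under the integral. Poincaré's inequality gives $\|(1-\Pi_r)\beta\|_{L^2}\lesssim1/m_r$. Each step function leaves a bounded remainder supported in $\{|t-\tau-b_q|\le T/m_r\}$. By (14), the integral of these remainders against $d\lambda$ or $d\tau$ is $O(1/m_r)$ for every $t$. Thus
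$$\|S_r\|_{L^2}\lesssim r^{-2}/m_r\le r^{-3/4}/m.$$
For $r>m$, (6) gives $\|S_r\|_{L^2}\lesssim r^{-2}$. Summing the squares, we find $\|S\|_{\mathcal X}^2\lesssim m^{-2}$. Lemma 2.3 completes the proof. $\square$

We can now prove the main estimate.

**Theorem 3.4.** Suppose that Assumption 2.1 holds. Then, for all $N\ge1$,
$$\mathcal P(\pi_N)\le CN^{-2/3}.$$

*Proof:* Let $w$ be as in Theorem 3.3, and let $h=(\overline a-\underline a)/N$ be the class width. We give each class the mean rate that $w$ assigns within this class to the cohort just entering it. That is, for $t\in\mathbb R$ and $a\in(a_{j-1},a_j)$,
$$
\hat w(t,a):=\bar w_j(t-a_{j-1}),\qquad\bar w_j(\tau):=\frac1h\int_{a_{j-1}}^{a_j}w_\tau(b)\,db .
$$
Let $\tilde w\in\mathcal U_{\pi_N}$ be the restriction of $\hat w$ to $0<t<T$. Jensen's inequality gives
$$
\iint|\tilde w|^2\le\sum_jh\int_{\mathbb R}|\bar w_j|^2\,d\tau\le\iint|w|^2 .\tag{15}
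$$
Because the classes have equal width,
$$
\int_0^{a_j}\hat w(\tau+a,a)\,da=\sum_{i\le j}\int_0^h\bar w_i(\tau+s)\,ds=\frac1h\int_0^h\!\int_0^{a_j}w_{\tau+s}(b)\,db\,ds .
$$
The function $\hat w$ vanishes unless $-h<t<T$. Passing from $\hat w$ to $\tilde w$ therefore changes cumulative doses by $O(h)$, and so does passing from the ages $a_j$ to arbitrary ages. Hence
$$
[\tilde w_\tau-w_\tau]\lesssim h+\frac1h\int_0^h[w_{\tau+s}-w_\tau]\,ds,\qquad\text{so that}\qquad\int_{\mathcal T}[\tilde w_\tau-w_\tau]\,d\tau\lesssim mh .
$$
Now apply Lemmas 2.3 and 2.4 with $w$ as the reference control. Using (15), and the Cauchy–Schwarz inequality for the quadratic term, we get $J(\tilde w)-J(w)\lesssim m/N$. Thus
$$\mathcal P(\pi_N)\lesssim m^{-2}+m/N,$$
and we choose $m=6\lceil N^{1/3}\rceil$. $\square$

## 4 Sharpness of the Rate

This section constructs a model whose price has exact order $N^{-2/3}$. With a three-dose vaccine, it is efficient to vaccinate a cohort either at the maximal rate or not at all. Transmission, in contrast, penalizes long runs of unvaccinated cohorts.

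### 4.1 A Three-Dose Model

Let $|\Omega|=1$, $M=1$, $\Omega_1=\Omega$, $T=A=8$, $(\underline a,\overline a)=(1,2)$, $\bar u=\frac12$, $B=0$ and $g\cdot y=I$. The compartment $S_i$ contains the uninfected people who have received $i$ doses. Only the third dose protects:
$$
\begin{aligned}
(\delta-\Delta)S_0&=-(u+\Lambda)S_0, & (\delta-\Delta)S_i&=uS_{i-1}-(u+\Lambda)S_i\quad(i=1,2),\\
(\delta-\Delta)S_3&=uS_2, & (\delta-\Delta)I&=\Lambda(S_0+S_1+S_2),
\end{aligned}\tag{16}
$$
$$
\Lambda(t,a)=\mathbf 1_{(2,3)}(a)\Big(\int_4^8\!\int_\Omega I\,dx\,db+\varepsilon\int_2^3\!\int_\Omega I\,dx\,db\Big).
$$
Initially, $I=1$ at the ages $(4,5)$, and $S_0(a)=n_0(l-a)$ at the ages $(0,l)$, where $0<l<1$. All other initial values vanish. The solutions are constant in $x$.

We label the young cohorts by $r\in(0,l)$, so that cohort $r$ has initial size $n_0(r)$. Let $U(r)\in[0,\frac12]$ be the integral of its schedule. The fraction of the cohort that completes three doses is
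$$
f(U)=1-e^{-U}\Big(1+U+\frac{U^2}2\Big)=\int_0^U\frac{z^2}2e^{-z}\,dz .
$$
Put $\kappa=f(\frac12)\le\frac1{48}$ and $\kappa'=\kappa(2-\kappa)$. The *relative coverage* of cohort $r$ is
$$\theta(r)=f(U(r))/\kappa\in[0,1].$$
For continuous $\theta$, an *alternation* is a closed subinterval of $[0,l]$ on which $\theta$ takes both a value $\le\frac14$ and a value $\ge\frac34$. Let $\operatorname{alt}(u)$ be the largest number of alternations with disjoint interiors. Finally, we fix
$$
G_0(b)=1-e^{-b},\qquad\gamma=\frac12\int_0^1G_0^2\,db+\frac52G_0(1)^2,\qquad\alpha=8\kappa'\gamma .
$$

**Theorem 4.1.** For every sufficiently small $l$ there are $n_1\in C^\infty([0,l])$ and $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $n_0\in C^3([0,l])$ satisfy $\|n_0-1-\varepsilon n_1\|_{C^2}\le\varepsilon^2$. Then model (16) satisfies Assumption 2.1, and:

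1. There is $c>0$ such that $\mathcal P(\pi)\ge cN^{-2/3}$ for every $N$ and every partition $\pi$ into $N$ classes. In particular, $\mathcal P(\pi_N)\asymp N^{-2/3}$.
2. For every $C_0$ there is $C_1$ with the following property. If $\pi$ has $N\ge C_1$ classes and $u\in\mathcal U_\pi$ satisfies $J(u)\le\inf_{\mathcal U}J+C_0N^{-2/3}$, then
$$C_1^{-1}N^{1/3}\le\operatorname{alt}(u)\le C_1N^{1/3}.$$

The rest of this section proves the theorem.

### 4.2 The Reduced Functional

Shift time by $2-l$, so that cohort $r$ is exposed during $r<t<r+1$. Throughout the exposure period $(0,1+l)$, the integral over the ages $(4,8)$ in $\Lambda$ equals $1$.

For a kernel $Z$ on the strip $\{0<r<l,\ r<t<r+1\}$, extended by zero, write $Z\eta(t)=\int Z(r,t)\eta(r)\,dr$. Its adjoint is denoted by $Z^*$. Put
$$
G_\Lambda(r,t)=1-\exp\Big(-\int_r^t\Lambda\Big),\qquad 
\Gamma_\Lambda(r)=\frac12\int_r^{r+1}G_\Lambda(r,t)^2dt+\frac52G_\Lambda(r,r+1)^2 .
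$$
Cohort $r$ enters the exposure period with $s=n_0(1-\kappa\theta)$ unprotected members, of whom $s(r)G_\Lambda(r,t)$ are infected by time $t$. Thus the force of infection is
$$
\Lambda=1+\varepsilon\phi,\qquad\phi=G_{1+\varepsilon\phi}\,s .\tag{17}
$$
For small $\varepsilon$, the contraction principle and the implicit function theorem give a unique solution, which is uniformly bounded and depends smoothly on $\theta\in L^\infty$. This verifies item 3 of Assumption 2.1. Items 1 and 2 are immediate, as the kernel has rank one.

The old cohorts contribute a constant $J_0$ to the cost, so
$$
J(u)=J_0+\int_0^ls^2\,\Gamma_\Lambda\,dr+\frac\alpha2\iint u^2 .
$$
We compare this with
$$
\mathcal E(\theta)=\int_0^l\big(\psi\,\Gamma_\Lambda+\kappa'\gamma\,\theta\big)dr,\qquad\psi=n_0^2(1-\kappa'\theta).
$$
First, $s^2=\psi-n_0^2\kappa^2\theta(1-\theta)$. Second, $(Uf')'=(3-U)f'\ge\frac52f'$ on $[0,\frac12]$, so $f(U)/U^{5/2}$ is nondecreasing there. It follows that $\theta\le(2U)^{5/2}$. The control cost of cohort $r$ is therefore at least
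$$
\frac\alpha2U^2\ge\kappa'\gamma\,\theta^{4/5}\ge\kappa'\gamma\Big(\theta+\frac15\theta(1-\theta)\Big).
$$
We have $\kappa'/5>\kappa^2$ and $n_0^2\Gamma_\Lambda=\gamma+O(\varepsilon)$. For small $\varepsilon$ this yields
$$
J(u)\ge J_0+\mathcal E(\theta)+c\int_0^l\theta(1-\theta)\,dr .\tag{18}
$$
If $\theta$ takes only the values $0$ and $1$, equality holds for the control that equals $\bar u\theta$ on the young cohorts at the eligible ages and vanishes elsewhere.

The derivative of $\Lambda\mapsto\Gamma_\Lambda$ is $F_\Lambda^*$, where
$$
F_\Lambda(r,t)=\int_t^{r+1}G_\Lambda(1-G_\Lambda)(r,t')\,dt'+5\,G_\Lambda(1-G_\Lambda)(r,r+1).
$$
For $\Lambda\equiv1$ we drop the index. Then $G(r,t)=G_0(t-r)$ and $F(r,t)=F_0(t-r)$, where $F_0$ is smooth and positive on $[0,1]$. Define
$$
Q=F^*G+G^*F,\qquad\|\eta\|_*^2=\|P\|_{L^2(0,l)}^2+P(l)^2\quad\text{with }P(r)=\int_0^r\eta .
$$

**Lemma 4.2.** There is $q_1>0$ such that, for all sufficiently small $l$ and all $\eta\in L^\infty(0,l)$,
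$$
(Q\eta,\eta)\ge c\|\eta\|_*^2,\qquad\|(Q\eta)''+2q_1\eta\|_\infty\le\frac{q_1}2\|\eta\|_\infty .
$$

*Proof:* The kernel of $Q$ is $q(|r-r'|)$, where
$$
q(z)=\int_0^{1-z}\big(F_0(b)G_0(b+z)+G_0(b)F_0(b+z)\big)db .
$$
We have $q(0)>0$. Since $G_0(0)=0$, we also have $q_1:=-q'(0)=F_0(1)G_0(1)>0$. Hence
$$q(|z|)=q(0)-q_1|z|+R(z),$$
where $R\in W^{2,\infty}(-1,1)$ is independent of $l$ and $R(0)=R'(0)=0$. This gives $(Q\eta)''=-2q_1\eta+O(l)\|\eta\|_\infty$. Furthermore,
$$
-\iint|r-r'|\,\eta(r)\eta(r')\,dr\,dr'=2\int P\,(P-P(l))\,dr\ge\|P\|_{L^2}^2-lP(l)^2 .
$$
Integration by parts in both variables bounds the contribution of $R$ by $Cl\|\eta\|_*^2$. The constant $q(0)$ contributes $q(0)P(l)^2$. Both claims follow for small $l$. $\square$

Fix such an $l$, and define $n_1$ by
$$
2\kappa'\gamma\,n_1=\tfrac12\kappa\kappa'\,Q1-\kappa'F^*G1-\kappa\,G^*F1 .\tag{19}
$$
This function is smooth, because the kernel of $F^*G$ is smooth up to the diagonal on either side of it.

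**Lemma 4.3.** Uniformly in $0\le\theta\le1$ and in the admissible $n_0$,
$$
\mathcal E'(\theta)=\varepsilon\kappa\kappa'\,Q\big(\theta-\tfrac12\big)+O(\varepsilon^2)\quad\text{in }W^{2,\infty}(0,l),\tag{20}
$$
$$
\mathcal E''(\theta)[\eta,\eta]=\varepsilon\kappa\kappa'(Q\eta,\eta)+O(\varepsilon^2)\|\eta\|_*^2 .\tag{21}
$$

*Proof:* We use three bounds for kernels $Z$ on the strip:
$$
\begin{aligned}
\|Z\eta\|_{W^{1,\infty}}&\lesssim\|Z\|_{W^{1,\infty}}\|\eta\|_\infty,\\
\|Z^*\chi\|_{W^{2,\infty}}&\lesssim\|Z\|_{W^{2,\infty}}\|\chi\|_{W^{1,\infty}},\\
\|Z\eta\|_{L^2}&\lesssim\Big(\|Z\|_\infty+\sup_t\|\partial_rZ(\cdot,t)\|_{L^2}\Big)\|\eta\|_* .
\end{aligned}\tag{22}
$$
The first two follow by differentiating the integrals. The third follows by integration by parts. Its boundary terms involve $P(\min\{t,l\})$ and $P(\max\{t-1,0\})$, whose $L^2$ norms are $O(\|\eta\|_*)$.

By (17) and (22), $\phi$ is bounded in $W^{1,\infty}$. Therefore $G_\Lambda-G$ and $F_\Lambda-F$ are $O(\varepsilon)$ in $W^{2,\infty}$ on the strip. Using $\Gamma_\Lambda-\gamma=\varepsilon\int_0^1F^*_{1+z\varepsilon\phi}\,\phi\,dz$, we obtain
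$$
\Gamma_\Lambda=\gamma+\varepsilon F^*G(1-\kappa\theta)+O(\varepsilon^2)\quad\text{in }W^{2,\infty}.
$$

Let $\mathcal K$ be the derivative of $\Lambda\mapsto G_\Lambda s$. Its adjoint is
$$
\mathcal K^*\chi(t')=\iint_{r<t'<t<r+1}s(r)\big(1-G_\Lambda(r,t)\big)\chi(t)\,dr\,dt .
$$
This operator is uniformly bounded on $L^2$ and from $L^\infty$ to $W^{1,\infty}$.

Denote derivatives in the direction $\eta$ by dots. Then
$$\dot s=-\kappa n_0\eta,\qquad\dot\psi=-\kappa'n_0^2\eta,\qquad\dot\phi=(1-\varepsilon\mathcal K)^{-1}G_\Lambda\dot s.$$
Consequently,
$$
\mathcal E'(\theta)=\kappa'(\gamma-n_0^2\Gamma_\Lambda)-\varepsilon\kappa n_0\,G_\Lambda^*(1-\varepsilon\mathcal K^*)^{-1}F_\Lambda\psi .
$$
In $W^{1,\infty}$ we have $(1-\varepsilon\mathcal K^*)^{-1}F_\Lambda\psi=F(1-\kappa'\theta)+O(\varepsilon)$. Hence, in $W^{2,\infty}$,
$$
\mathcal E'(\theta)=-\varepsilon\big(2\kappa'\gamma n_1+\kappa'F^*G(1-\kappa\theta)+\kappa G^*F(1-\kappa'\theta)\big)+O(\varepsilon^2).
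$$
By (19), this is (20).

A second differentiation gives
$$
\begin{aligned}
\ddot{\mathcal E}&=2\varepsilon(F_\Lambda\dot\psi,\dot\phi)+\varepsilon^2\big(\psi,D^2\Gamma_\Lambda[\dot\phi,\dot\phi]\big)+\varepsilon(F_\Lambda\psi,\ddot\phi),\\
(1-\varepsilon\mathcal K)\ddot\phi&=2\varepsilon\,(DG_\Lambda[\dot\phi])\dot s+\varepsilon^2(D^2G_\Lambda[\dot\phi,\dot\phi])s .
\end{aligned}
$$
The third bound in (22) shows that, in $L^2$,
$$\dot\phi=-\kappa G\eta+O(\varepsilon\|\eta\|_*),\qquad F_\Lambda\dot\psi=-\kappa'F\eta+O(\varepsilon\|\eta\|_*).$$
Both functions are $O(\|\eta\|_*)$. The same bound applies to the kernel $DG_\Lambda[\dot\phi]=(1-G_\Lambda)\int_r^t\dot\phi$, and the two second derivatives are pointwise $O(\|\dot\phi\|_{L^2}^2)$. Thus $\|\ddot\phi\|_{L^2}\lesssim\varepsilon\|\eta\|_*^2$, and (21) follows. $\square$

**Lemma 4.4.** For small $\varepsilon$, the functional $\mathcal E$ has a minimizer $\theta^*$ over $0\le\theta\le1$, and $0<\theta^*<1$ on a set of positive measure. Moreover, there is $c>0$ such that every $u\in\mathcal U$ satisfies
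$$
J(u)-\inf_{\mathcal U}J\ge cD,\qquad D:=\int_0^l\theta(1-\theta)\,dr+\|\theta-\theta^*\|_*^2 .\tag{23}
$$

*Proof:* By (20), $\mathcal E$ is Lipschitz for $\|\cdot\|_*$. It is therefore weak-$*$ continuous on $\{0\le\theta\le1\}$, and a minimizer $\theta^*$ exists. Indicator functions are weak-$*$ dense in this set. Hence (18) and its equality case give $\inf_{\mathcal U}J=J_0+\mathcal E(\theta^*)$.

By (21) and Lemma 4.2, $\mathcal E(\theta)-\mathcal E(\theta^*)\ge c\varepsilon\|\theta-\theta^*\|_*^2$. Together with (18), this proves (23).

Put $\eta=\theta^*-\frac12$ and $\varphi=\mathcal E'(\theta^*)/(\varepsilon\kappa\kappa')$. Minimality means that $\varphi\ge0$ where $\theta^*<1$ and $\varphi\le0$ where $\theta^*>0$. In particular, $\varphi\eta\le0$ almost everywhere. By (20) and Lemma 4.2,
$$
c\|\eta\|_*^2\le(Q\eta,\eta)\le(\varphi,\eta)+C\varepsilon\le C\varepsilon .\tag{24}
$$
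Suppose that $\theta^*\in\{0,1\}$ almost everywhere, so that $|\eta|=\frac12$. For small $\varepsilon$, (20) and Lemma 4.2 show that $\varphi''$ is nonzero almost everywhere and has the sign of $-\eta$. Thus $\varphi\varphi''\ge0$, and $\varphi^2$ is convex.

The zero set of $\varphi$ is therefore an interval. It contains at most one point, because $\varphi''\ne0$ almost everywhere. Hence $\eta$ equals $\frac12$ or $-\frac12$ throughout an interval of length at least $l/2$. This bounds $\|\eta\|_*$ below by a positive constant depending only on $l$, which contradicts (24) for small $\varepsilon$. $\square$

In particular, $D>0$ for every control, so the infimum over $\mathcal U$ is not attained in this model.

### 4.3 Counting the Stripes

*Proof of Theorem 4.1:* Fix $\varepsilon$ and $n_0$. Let $u\in\mathcal U_\pi$ take the value $u_j(t)$ on the $j$-th of $N$ classes. In the original time variable,
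$$
U(r)=\sum_{j=1}^N\int_{r-l+a_{j-1}}^{r-l+a_j}u_j(t)\,dt .
$$
Hence $|U'|\le N\bar u$ and $|\theta'|\le CN$, wherever the class boundaries lie. Every alternation thus contains an interval of length $c/N$ on which $\frac14\le\theta\le\frac34$. With $D$ from (23), we obtain
$$
\operatorname{alt}(u)\le CND .\tag{25}
$$

For a bound in the other direction, choose $\beta>0$ such that $\{\beta<\theta^*<1-\beta\}$ has positive measure. Let $\Sigma_h$ be the set of $r\in(0,l-h)$ for which the mean of $\theta^*$ over $[r,r+h]$ lies in $(\beta,1-\beta)$. By Lebesgue's differentiation theorem, there are $c_0,h_0>0$ with $|\Sigma_h|\ge c_0$ for all $0<h\le h_0$.

The set of $r$ for which $[r,r+h]$ is an alternation has measure at most $2h\operatorname{alt}(u)$. Indeed, a maximal disjoint family of such intervals has at most $\operatorname{alt}(u)$ members, and every other such interval meets one of them.

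For all other $r$, either $\theta<\frac34$ throughout $[r,r+h]$ or $\theta>\frac14$ throughout. Accordingly, $\theta$ or $1-\theta$ is at most $4\theta(1-\theta)$ there. If such an $r$ lies in $\Sigma_h$, then, with $P(r)=\int_0^r(\theta-\theta^*)$,
$$
\beta\le\frac4h\int_r^{r+h}\theta(1-\theta)\,dr'+\frac{|P(r+h)-P(r)|}h .
$$
Integration over these $r$ gives
$$
\beta\big(c_0-2h\operatorname{alt}(u)\big)\le4D+2\sqrt D/h .
$$
Choose $h=8\sqrt D/(\beta c_0)$. There is a constant $D_0>0$ such that, for $D\le D_0$, we have $h\le h_0$ and the right-hand side is at most $\beta c_0/2$. Hence
$$
\operatorname{alt}(u)\ge cD^{-1/2}\qquad\text{if }D\le D_0 .\tag{26}
$$
Combining (25) and (26) yields $D\ge cN^{-2/3}$. After decreasing $c$, this also holds when $D>D_0$. Now (23) proves the lower bound in item 1, and Theorem 3.4 supplies the matching upper bound.

Under the hypothesis of item 2, (23) gives $D\le CN^{-2/3}$, which is at most $D_0$ for large $N$. Then (25) and (26) are the two asserted bounds. $\square$

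## Conclusions

Under Assumption 2.1, a loss of at most $\eta$ in the optimal cost can always be achieved with $O(\eta^{-3/2})$ age classes, and some models need that many. By contrast, the construction in Theorem 3.3 reaches the same accuracy with $O(\eta^{-1/2})$ suitably chosen groups of birth dates. In the worst case, organizing a program by date of birth is therefore far more economical than organizing it by current age.

The results have three limitations. The upper bound requires births that do not respond to the control, so it does not cover the general renewal law of [2]. It also requires the kernel expansion in Assumption 2.1, and we make no claim for kernels with kinks, such as the one in the numerical experiments of [2]. Finally, the model of Section 4 was designed to prove sharpness and is not calibrated to a disease. Whether a single-dose SVIR model can attain the exponent $2/3$ remains open.
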